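\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\fd}{\mathfrak d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}

\title{Iterated logarithmic convergence rates for gradient flows in the training of ReLU networks on piecewise polynomial data with curved pieces}
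\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Gradient flows (GFs) are the basic continuous-time model for the training of artificial neural networks (ANNs). For ANNs with one hidden layer and ReLU activation, Eberle, Jentzen, Riekert, and Weiss proved that non-divergent GF trajectories converge at a polynomial rate if the target function and the input density are piecewise polynomial with polyhedral pieces. We ask what happens when the pieces are curved, that is, semialgebraic. We show that the polynomial rate survives if and only if the input dimension $d$ is at most two. For $d=3$ it fails for an explicit quartic target and a uniform input distribution. In higher dimensions convergence can be as slow as $1/\log\log\cdots\log t$ on an open set of initial values, even for a single neuron that converges to a global minimizer with inputs uniform on a ball. The number of logarithms needed never exceeds the number $\fd$ of ANN parameters. For every $d\ge7$ and every width, the worst case needs at least $\fd/20$ of them.
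\end{abstract}

\tableofcontents

\section{Introduction}

Artificial neural networks (ANNs) with rectified linear unit (ReLU) activation are trained by discretizing a gradient flow (GF) of a non-convex risk function. Even for a smooth objective, a bounded GF trajectory need not converge \cite{AMA}. The usual remedy is a \L ojasiewicz inequality, which gives convergence together with a polynomial rate \cite{AMA,BDL}. For its use in the training of ANNs with analytic activations we refer to \cite{DK}.

Eberle, Jentzen, Riekert, and Weiss \cite{EJRW} established such an inequality for the true risk of ReLU ANNs with one hidden layer, and \cite{JR} extends their result to deep ANNs. Both works assume that the target function and the input density are polynomial on finitely many \emph{polyhedra}. The risk is then semialgebraic. As pointed out in \cite[Section~4]{EJRW}, general parametric integrals of semialgebraic functions do not have this property. This leads to the question of the present article:
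\begin{quote}
Are flat pieces only a convenience of the proof, or can curved pieces slow down the training? If they can, by how much?
\end{quote}

Convergence itself is not at stake. For semialgebraic data the risk is definable in the o-minimal structure $\R_{\mathrm{an},\exp}$ by \cite{CLR,CM}, a fact used for deep learning in \cite{BLP}. Kurdyka's inequality \cite{K,BDLS} therefore applies, and the growth bounds of \cite{DM94} give a rate involving some unspecified number of iterated logarithms. These results do not say whether any logarithm is needed for ANNs, nor how many can be needed. Our two main results address both points.

We first describe the objects in these results. An ANN with $d$ inputs and $H$ hidden neurons has a parameter vector $\theta=((w_i,b_i,v_i)_{i\le H},c)\in\R^\fd$, where $w_i\in\R^d$ and $\fd=dH+2H+1$. Given a compact cube $D\subseteq\R^d$, a target $f\colon D\to\R$, and an unnormalized density $p\colon D\to[0,\infty)$, its realization and its risk are
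\begin{equation}\label{eq:risk}
\cN^\theta(x)=c+\sum_{i=1}^Hv_i(w_i\cdot x+b_i)_+,\qquad
\cL(\theta)=\int_D(\cN^\theta-f)^2p\dd x .
\end{equation}
The generalized gradient $\cG$ is obtained by differentiating under the integral, with $\one_{(0,\infty)}$ as the derivative of the ReLU function (cf.\ \cite[Proposition~2.2]{EJRW}). A \emph{GF trajectory} is a continuous $\Theta\colon[0,\infty)\to\R^\fd$ with $\Theta_t=\Theta_0-\int_0^t\cG(\Theta_s)\dd s$ for all $t$. It is \emph{non-divergent} if $\liminf_{t\to\infty}\|\Theta_t\|<\infty$.

Throughout, \emph{piecewise polynomial} means a finite sum $\sum_jP_j\one_{S_j}$ with polynomials $P_j$ and arbitrary semialgebraic sets $S_j$. We write $\log_k$ for the $k$-fold iterate of the logarithm, with $\log_0t=t$. Our first main result contains the upper bounds.

\begin{theorem}\label{thm:upper}
Let $d,H\in\N$, let $f$ and $p$ be piecewise polynomial, let $f$ be continuous, and let $\Theta$ be a non-divergent GF trajectory. Then there exist $\vartheta\in\cG^{-1}(\{0\})$ and $\beta>0$ such that for all large $t$ we have $0\le\cL(\Theta_t)-\cL(\vartheta)\le2/t$ and
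\begin{equation}
\|\Theta_t-\vartheta\|\le
\begin{cases}
t^{-\beta}&\text{if }d\le2,\\
(\log_\fd t)^{-\beta}&\text{if }d\ge3.
\end{cases}
\end{equation}
\end{theorem}

Our second main result shows that the logarithms really occur. We call a GF trajectory \emph{$k$-slow} if it converges to some $\vartheta\in\R^\fd$ and
\[
\liminf_{t\to\infty}\ \|\Theta_t-\vartheta\|\,\log_kt>0 .
\]
The time after which such a trajectory stays within distance $\delta$ of its limit is at least a tower of $k$ exponentials of $\mathrm{const}/\delta$.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $d\ge3$, $H\in\N$, $D=[-1,1]^d$, and
\[
p=\one_{\{|x_1x_2|\le x_3\}},\qquad f(x)=x_1^2x_3(35-48x_3).
\]
Then there exists a $1$-slow GF trajectory.
\item Let $d\ge6$, $H=1$, $D=[-2,2]^d$, and let $p$ be the indicator function of the unit ball. Then there exist a continuous piecewise polynomial $f$ and a non-empty open set $U\subseteq\R^\fd$ such that every GF trajectory starting in $U$ is $(d-5)$-slow and converges to a global minimizer of $\cL$.
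\item Let $d\ge7$, $H\in\N$, $D=[-2,2]^d$. Then there exist an indicator function $p$ of a finite union of balls, a continuous piecewise polynomial $f$, and a non-empty open set $U\subseteq\R^\fd$ such that every GF trajectory starting in $U$ is $(d-6)\lceil H/2\rceil$-slow and converges to a local minimizer of $\cL$.
\end{enumerate}
\end{theorem}

To compare the two theorems, let $k(d,H)$ be the least $k\ge0$ such that, for all data as in Theorem~\ref{thm:upper}, every non-divergent trajectory converges with rate $(\log_kt)^{-\beta}$ for some $\beta>0$. Then
\begin{equation}
\begin{gathered}
k(d,H)=0\iff d\le2,\qquad d-5\le k(d,1)\le d+3,\\
\fd/20\le k(d,H)\le\fd\quad\text{for all }d\ge7,\ H\in\N.
\end{gathered}
\end{equation}
For polyhedral pieces the corresponding number is always $0$ by \cite[Theorem~1.2]{EJRW}.

At the limit points in Theorem~\ref{thm:lower} the \L ojasiewicz inequality of \cite[Proposition~5.1]{EJRW} fails for every exponent, since it would force a polynomial rate. Moreover, the exponent $1$ for the risk in Theorem~\ref{thm:upper} is optimal for $d\ge3$. Indeed, the length of $\Theta$ on $[t,2t]$ is at most $[t(\cL(\Theta_t)-\cL(\vartheta))]^{1/2}$, so any larger exponent would again force a polynomial rate. We do not determine the dependence of $k(d,H)$ on $H$ for $3\le d\le6$, nor whether slow trajectories can fill an open set for $3\le d\le5$.

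The mechanism is as follows. A curved piece can contribute a term $\xi^m(1+\eta\log\xi)^2$ to the risk, where $\xi$ and $\eta$ describe the position of the kink hyperplane of a neuron. This term confines the flow to a valley around $\xi=e^{-1/\eta}$. The variable $\xi$ decays polynomially, so $\eta$ decays logarithmically. We chain such valleys, first within one neuron and then from neuron to neuron.

Section~\ref{sec:risk} collects properties of the risk and treats the planar case. Section~\ref{sec:upper} proves a gradient inequality with $\fd$ logarithms and deduces Theorem~\ref{thm:upper}. Section~\ref{sec:three} proves item (i) of Theorem~\ref{thm:lower}, and Section~\ref{sec:tower} proves items (ii) and (iii).

\section{Regularity and tameness properties of the risk function}\label{sec:risk}

In this section we fix the setting and record the results from the literature that we use. We then show in Proposition~\ref{prop:plane} that the risk contains no logarithmic terms when $d\le2$.

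\subsection{Setting and regularity properties}

\begin{setting}\label{set}
Let $d,H\in\N$ and $\fd=dH+2H+1$, let $D\subseteq\R^d$ be a compact cube, let $f\in C(D,\R)$ and $p\colon D\to[0,\infty)$ be piecewise polynomial, and let $\cN^\theta$, $\cL$, and $\cG$ be as in and below \eqref{eq:risk}. Neuron $i$ is called degenerate if $(w_i,b_i)=0$.
\end{setting}

The letter $C$ denotes a positive constant that may change from line to line, and $a\asymp b$ means $C^{-1}b\le a\le Cb$.

\begin{lemma}\label{lem:reg}
Assume Setting~\ref{set}. Then
\begin{enumerate}[label=(\roman*)]
\item where no neuron is degenerate, $\cL$ is $C^1$ and $\nabla\cL=\cG$ is locally Lipschitz continuous,
\item $\|\cG\|$ is locally bounded and lower semicontinuous, and
\item every locally Lipschitz curve $\gamma$ satisfies $(\cL\circ\gamma)'=\cG(\gamma)\cdot\gamma'$ almost everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
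Item (i) is \cite[Proposition~2.3 and Corollary~2.7]{EJRW}. Local boundedness is clear from the definition of $\cG$. By the cited corollary, at any given point each component of $\cG$ is continuous or vanishes. This gives (ii). For (iii), fix $x$. Along $\gamma$ the function $w_i\cdot x+b_i$ is locally Lipschitz, so its derivative vanishes almost everywhere on its zero set. Hence the formal chain rule for $\cN^{\gamma(t)}(x)$ holds for almost every $t$. Fubini's theorem gives the claim.
\end{proof}

\subsection{Subanalytic and constructible functions}

\emph{Subanalytic} always means globally subanalytic, that is, definable in $\R_{\mathrm{an}}$. \emph{Definable} means definable in the o-minimal structure $\R_{\mathrm{an},\exp}$; see \cite{DM94,DM96}. We use cell decomposition and Puiseux expansions freely. Definable germs of one variable are $C^1$ and monotone. In particular, quotients of their derivatives have limits, so l'Hospital's rule can be applied in both directions.

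A function is \emph{constructible} if it is a polynomial in subanalytic functions and logarithms of positive subanalytic functions. For a definable germ $\gamma\colon(0,s_0)\to\R^a$ at $0$, let $K(\gamma)$ be the field of germs $\psi\circ\gamma$ with $\psi\colon\R^a\to\R$ subanalytic. Let $\dim\gamma$ be the least dimension of a subanalytic set containing $\gamma(s)$ for all small $s$. Positive germs $u_1,\dots,u_r$ are \emph{independent} if no product $\prod_ju_j^{n_j}$ with $(n_j)\in\mathbb Z^r\setminus\{0\}$ has a limit in $(0,\infty)$. We need two published results.
\begin{enumerate}[label=(T\arabic*)]
\item If $\psi(\theta,x)$ is subanalytic and integrable in $x$ for every $\theta$, then $\theta\mapsto\int\psi(\theta,x)\dd x$ is constructible (\cite{CLR} and \cite[Theorem~1.3]{CM}).
\item Every independent family in $K(\gamma)$ has at most $\dim\gamma$ members. This is Wilkie's valuation inequality for $\R_{\mathrm{an}}$; see \cite{vdD}.
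\end{enumerate}
By (T1), $\cL$ and the components of $\cG$ are constructible, and hence definable.

\subsection{On the subanalytic property of the risk for planar inputs}

\begin{prop}\label{prop:plane}
Assume Setting~\ref{set} and $d\le2$. Then $\cL$ and $\cG$ are subanalytic.
\end{prop}

\begin{proof}
We treat $d=2$. The case $d=1$ follows by adding a dummy variable. Up to polynomial factors in $\theta$, the functions in question are finite sums of integrals of monomials $x_1^ix_2^j$ over sets $S\cap P(\theta)$. Here $S\subseteq D$ is a fixed semialgebraic set, and $P(\theta)$ is the convex set on which exactly a prescribed family of neurons is active. By cell decomposition we may assume that $S=\{x_1\in I,\ \zeta_-(x_1)<x_2<\zeta_+(x_1)\}$, with a bounded interval $I$ and bounded semialgebraic $\zeta_\pm$.

The vertical sections of $S\cap P(\theta)$ are intervals. If a section has positive length, each of its endpoints is given by a function $\zeta$ from the finite list consisting of $\zeta_\pm(x_1)$ and $-(b_l+w_{l,1}x_1)/w_{l,2}$ with $w_{l,2}\ne0$. Break ties by the order of this list and integrate in $x_2$. We obtain a linear combination of integrals $\int_{J(\theta)}x_1^i\zeta^{j+1}\dd x_1$, where $J(\theta)\subseteq I$ is a semialgebraic family. Each $J(\theta)$ is a union of a bounded number of intervals whose endpoints are semialgebraic in $\theta$.

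It remains to see that $x_1^i\zeta^{j+1}$ has a subanalytic primitive. For the affine $\zeta$ the primitive is semialgebraic in $(\theta,x_1)$. For $\zeta=\zeta_\pm$ the integrand is a bounded semialgebraic function of $x_1$ alone. On either side of each point of $\bar I$ it has a convergent Puiseux expansion with non-negative exponents. Termwise integration gives another such expansion, so the primitive is subanalytic on $\bar I$.
\end{proof}

\section{Upper bounds for the convergence rates of gradient flows}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. As in Kurdyka's proof \cite{K}, we study a curve on which the gradient is smallest within each level set. Lemma~\ref{lem:field} shows that a suitable such curve lies in a Hardy field of rank at most $\fd+1$. Lemma~\ref{lem:growth} turns this into a rate. The principle that the rank of a Hardy field limits orders of growth is due to Rosenlicht \cite{R}. For its use in polynomially bounded structures, see Lion, Miller, and Speissegger \cite{LMS}.

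\subsection{Curves of minimal gradient}

\begin{lemma}\label{lem:field}
Assume Setting~\ref{set}, let $B\subseteq\R^\fd$ be a closed ball, let $E=\cL-\mathrm{const}$, and assume that $E(B)\supseteq(0,s_0)$. Let $\gamma(s)$ be the lexicographically least minimizer of $\|\cG\|^2$ on $B\cap\{E=s\}$. Then there is a field $K\supseteq\R$ of definable germs at $0$ which is closed under differentiation, contains $s$ and the components of $\gamma$, and has no independent family with more than $\fd+1$ members.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reg}(ii) the minimizers form a non-empty compact set. Thus $\gamma$ is well defined and definable.

\emph{Step 1: at most $\fd$ logarithms matter.} Let $\log g_1,\dots,\log g_M$ be the logarithms in constructible representations of $E$ and $\|\cG\|^2$. Number them so that $g_1\circ\gamma,\dots,g_r\circ\gamma$ is a maximal independent subfamily. By (T2), $r\le\fd$. For $i>r$ there are rational $q_{ij}$ such that $g_i\prod_{j\le r}g_j^{-q_{ij}}$ has a limit in $(0,\infty)$ along $\gamma$. So the germ of $\gamma$ lies in a subanalytic set $B'\subseteq B$ on which all these products take values in a compact subinterval of $(0,\infty)$. Their logarithms are subanalytic on $B'$. Put
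\[
\iota(\theta)=(\theta,\log g_1(\theta),\dots,\log g_r(\theta)),\qquad\hat\gamma=\iota\circ\gamma .
\]
Then there are subanalytic functions $\hat E,\hat G$ of $(\theta,z)\in B'\times\R^r$ with $E=\hat E\circ\iota$ and $\|\cG\|^2=\hat G\circ\iota$ on $B'$. We show that $K=K(\hat\gamma)$ has the required properties. It contains the components of $\gamma$ and $s=\hat E(\hat\gamma(s))$.

\emph{Step 2: a minimal manifold.} Let $X\subseteq B'\times\R^r$ be a subanalytic set of dimension $\dim\hat\gamma$ containing the germ of $\hat\gamma$. In any subanalytic cell decomposition of $X$, the germ lies in a single cell, and by minimality this cell has full dimension. We may thus assume that $X$ is a $C^2$ manifold. We may also \emph{shrink} $X$ to a relatively open subanalytic subset so as to make any given subanalytic function $C^2$, or so as to enforce on all of $X$ any subanalytic condition that holds along $\hat\gamma$.

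After shrinking, $\hat E$, $\hat G$, and $\Lambda=(z_j-\log g_j(\theta))_{j\le r}$ are $C^2$ on $X$. The differential $\mathrm d\Lambda$ has subanalytic coefficients, so we may assume that its rank is constant. Then $Y=X\cap\Lambda^{-1}(0)$ is a manifold containing $\hat\gamma$. Its tangent spaces are given by the subanalytic distribution $\cD=\ker\mathrm d\Lambda$, and $\dim Y\ge\dim X-r$. Since $\mathrm d\hat E(\hat\gamma')=1$, we may assume that $\mathrm d\hat E|_\cD$ vanishes nowhere. The sets $Y_s=Y\cap\{\hat E=s\}$ are then manifolds with tangent spaces $\cD_0=\cD\cap\ker\mathrm d\hat E$.

\emph{Step 3: $Y$ is a curve.} Let $\psi_0=\hat G$ and $\psi_i=\theta_i$ for $1\le i\le\fd$. We show by induction that, after shrinking, $\mathrm d\psi_i$ vanishes on $\cD_0$. Suppose that this holds for all indices below $i$. The corresponding functions are then locally constant on $Y_s$. Every point of $Y_s$ has the form $\iota(\theta)$ with $\theta\in B$ and $E(\theta)=s$. By the definition of $\gamma$, the function $\psi_i|_{Y_s}$ therefore has a local minimum at $\hat\gamma(s)$. Thus the subanalytic condition $\mathrm d\psi_i|_{\cD_0}=0$ holds along $\hat\gamma$, and we can enforce it on $X$.

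It follows that $\theta$, and hence also $z$, is locally constant on $Y_s$. So $\dim Y=1$ and
\[
\dim\hat\gamma=\dim X\le r+1\le\fd+1 .
\]
By (T2) this gives the bound on independent families. Finally, $\hat\gamma'$ is the unique vector in $\cD$ on which $\mathrm d\hat E$ equals $1$, so it is a subanalytic function of $\hat\gamma$. Given a subanalytic $\psi$, shrink $X$ so that $\psi|_X$ is $C^2$. Then $(\psi\circ\hat\gamma)'=\mathrm d(\psi|_X)(\hat\gamma')\in K$.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $K$ be as in Lemma~\ref{lem:field} and let $y\in K$ satisfy $y(s)\to\infty$ as $s\downarrow0$. Then there is $\beta>0$ such that $y(s)\ge(\log_\fd(1/s))^\beta$ for all small $s$.
\end{lemma}

\begin{proof}
Use the variable $t=1/s$, let primes denote $\mathrm d/\mathrm dt$, and put $\ell_j=\log_jt$. Then $\ell_{j+1}'=(t\ell_1\cdots\ell_j)^{-1}$. If the claim fails, then $\log y=o(\ell_{\fd+1})$, and l'Hospital's rule gives $(\log y)'\le\ell_{\fd+1}'$ for large $t$. Since $(\log y)'$ is not integrable at infinity, it eventually exceeds the integrable definable function $\ell_{\fd+1}'/\ell_{\fd+1}^2$. Hence $z=y/(ty')\in K$ satisfies
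\begin{equation}\label{eq:sandwich}
\ell_1\cdots\ell_\fd\le z\le\ell_1\cdots\ell_\fd\,\ell_{\fd+1}^2 .
\end{equation}
Let $1\le j\le\fd$ and suppose that we have found $u_i\in K$ with $u_i\sim\ell_i$ for $i<j$. By \eqref{eq:sandwich}, $z_j=z/(u_1\cdots u_{j-1})$ satisfies $\log z_j\sim\ell_{j+1}$. Thus $z_j'/z_j\sim(t\ell_1\cdots\ell_j)^{-1}$, and
\[
u_j=\frac{z_j}{t\,u_1\cdots u_{j-1}\,z_j'}\in K
\]
satisfies $u_j\sim\ell_j$. The logarithms of $t,u_1,\dots,u_\fd,y$ tend to infinity, each more slowly than the previous one. These $\fd+2$ elements of $K$ are therefore independent, which is a contradiction.
\end{proof}

\subsection{A gradient inequality with iterated logarithms}

\begin{prop}\label{prop:KL}
Assume Setting~\ref{set}, let $B\subseteq\R^\fd$ be a closed ball, and let $E=\cL-\mathrm{const}$. Then there exist $\beta,s_0>0$ such that, with $\varphi(0)=0$ and
\[
\varphi(s)=s^\beta\quad\text{if }d\le2,\qquad\varphi(s)=(\log_\fd(1/s))^{-\beta}\quad\text{if }d\ge3,
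\]
the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $\theta\in B$ and $0<E(\theta)<s_0$, then $\varphi'(E(\theta))\|\cG(\theta)\|\ge1$ and $\|\cG(\theta)\|\ge E(\theta)$.
\item If a GF trajectory satisfies $\Theta_t\in B$ and $0\le E(\Theta_t)<s_0$ on $[t_0,t_1]$, where $t_0<t_1$, then
\[
\int_{t_0}^{t_1}\|\cG(\Theta_t)\|\dd t\le\varphi(E(\Theta_{t_0})),\qquad E(\Theta_{t_1})\le\frac1{t_1-t_0}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
The set $E(B)$ is an interval. So either (i) is vacuous for small $s_0$, or Lemma~\ref{lem:field} applies. In the latter case, for small $\beta$ every component of $\gamma$ satisfies $\gamma_i(s)-\gamma_i(0+)=o(\varphi(s))$. For $d\ge3$ this follows from Lemma~\ref{lem:growth}, applied to $y=1/|\gamma_i-\gamma_i(0+)|$ for each non-constant component. For $d\le2$ the curve $\gamma$ is subanalytic by Proposition~\ref{prop:plane}, and it follows from the Puiseux expansion.

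L'Hospital's rule gives $\|\gamma'\|=o(\varphi')$. By Lemma~\ref{lem:reg}(iii) and definability, for all small $s$,
\[
1=\cG(\gamma(s))\cdot\gamma'(s)\le\|\cG(\gamma(s))\|\,\varphi'(s).
\]
The minimality of $\gamma(s)$ and the fact that $s\varphi'(s)\to0$ give (i).

Along a trajectory, $\frac{\mathrm d}{\mathrm dt}E=-\|\cG\|^2$ almost everywhere. While $E>0$, item (i) yields $\frac{\mathrm d}{\mathrm dt}\varphi(E)\le-\|\cG\|$ and $\frac{\mathrm d}{\mathrm dt}(1/E)\ge1$. If $E$ reaches $0$, the trajectory is constant from then until $t_1$. This proves (ii).
\end{proof}

\subsection{Convergence of non-divergent trajectories}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\vartheta$ be an accumulation point of $\Theta$ as $t\to\infty$, let $B$ be the closed unit ball around it, and let $E=\cL-\cL(\vartheta)$. Then $E(\Theta_t)$ decreases to $0$. Choose $t_0$ with $E(\Theta_{t_0})<s_0$ and $\|\Theta_{t_0}-\vartheta\|+\varphi(E(\Theta_{t_0}))<1$. By Proposition~\ref{prop:KL}(ii), after time $t_0$ the trajectory stays in $B$ and has finite length. So it converges to $\vartheta$. For large $t$ we have $E(\Theta_t)\le2/t$ and $\|\Theta_t-\vartheta\|\le\varphi(2/t)$, which gives the stated rate after decreasing $\beta$. Finally, $\liminf_{t\to\infty}\|\cG(\Theta_t)\|=0$, so $\cG(\vartheta)=0$ by lower semicontinuity.
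\end{proof}

\section{Logarithmic convergence for three-dimensional inputs}\label{sec:three}

In this section we analyze the explicit example. The kink hyperplane of one neuron approaches the plane $x_3=0$, near which the cross sections of the support of $p$ have area of order $x_3\log(1/x_3)$. We find the slow trajectory by a shooting argument of Wa\.zewski type.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
We multiply $p$ by $2^{1-d}$, which only rescales time. All neurons but one are given $w_i=0$ and $b_i=-1$. They are inactive and do not move. The data are even in each $x_l$ with $l\ne3$, so the flow preserves the vanishing of the corresponding weights of the remaining neuron. It thus suffices to study the GF in the variables $(w,b,v,c)$ for
\[
\cN^\theta(x)=c+v(b-wx_3)_+=c+A(q-x_3)_+,\qquad w>0,\quad q=b/w\in(0,1),\quad A=vw .
\]

For $z\in(0,1)$, the integrals of $p$ and $fp$ over $\{x_3=z\}$ are
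\[
z(1-\log z)\qquad\text{and}\qquad(z^2/2-z^4/6)(35-48z).
\]
Hence $\int p=3/4$ and $\int fp=0$. With $L=\log(1/q)$, integration in $z$ gives
\begin{equation}\label{eq:three}
\cL=\mathrm{const}+\tfrac34c^2+2cAm_1(q)+A^2m_2(q)-2Ag(q),
\end{equation}
where
\[
m_1=\tfrac16q^3\bigl(L+\tfrac{11}6\bigr),\qquad m_2=\tfrac1{12}q^4\bigl(L+\tfrac{25}{12}\bigr),\qquad g=\tfrac{35}{24}q^4+O(q^5),
\]
and $g$ is a polynomial. The risk is invariant under $(w,b,v)\mapsto(\lambda w,\lambda b,v/\lambda)$, so $w^2+b^2-v^2$ is conserved. We fix its value to be $1$. Put $Y=A(L+\frac{11}6)-35$, so that
\begin{equation}\label{eq:q}
q=\exp\bigl(\tfrac{11}6-(35+Y)/A\bigr),
\end{equation}
and consider the region
\[
\mathcal R=\{0<A\le A_0,\ |Y|\le1,\ |c|\le q^{5/2}\}.
\]
Uniformly in $\mathcal R$ as $A_0\to0$, we have $w=1+o(1)$, and \eqref{eq:three} gives
\[
\partial_q\cL=\tfrac13Aq^3(Y+o(1)),\qquad
\partial_A\cL=\tfrac1{12}q^4(35+2Y+o(1)),\qquad
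\partial_c\cL=\tfrac32c+O(q^3).
\]
The gradients with respect to $(w,b,v)$ satisfy $\|\nabla q\|^2=(1+q^2)/w^2$, $\nabla q\cdot\nabla A=-qA/w^2$, and $\|\nabla A\|^2=v^2+w^2$. Therefore
\[
\dot q=-\tfrac13Aq^3(Y+o(1)),\qquad
\dot A=-\tfrac1{12}q^4(35+2Y+o(1)),\qquad
\dot Y=\tfrac13A^2q^2(Y+o(1)).
\]

Fix a small $A_0$. In $\mathcal R$ the variable $A$ decreases, and it cannot reach $0$ in finite time because $|\dot A|\le CA$. On $|c|=q^{5/2}$ we have $\frac{\mathrm d}{\mathrm dt}(|c|-q^{5/2})=-\frac32q^{5/2}+O(q^3)<0$. So trajectories can leave $\mathcal R$ only through $Y=\pm1$, where the flow points strictly outward.

Consider the initial values with $A=A_0/2$, $c=0$, and $Y\in[-1,1]$. Those that exit through $Y=1$ and those that exit through $Y=-1$ form disjoint, non-empty, relatively open subsets of $[-1,1]$. By connectedness, some trajectory stays in $\mathcal R$ forever. Along it $-\dot A\asymp q^4$. By \eqref{eq:q},
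\[
\tfrac{\mathrm d}{\mathrm dt}e^{144/A}\ge C^{-1}\qquad\text{and}\qquad\tfrac{\mathrm d}{\mathrm dt}e^{1/A}\le C .
\]
Thus $A\asymp1/\log t$. Consequently $(w,b,v,c)\to(1,0,0,0)$ with $v\asymp1/\log t$.
\end{proof}

\section{Iterated logarithmic convergence on open sets of initial values}\label{sec:tower}

In this section we prove items (ii) and (iii) of Theorem~\ref{thm:lower}. Proposition~\ref{prop:valley} identifies a local form of the risk that forces slow convergence. Subsection~\ref{sub:integrals} shows how to produce its logarithmic terms exactly from piecewise polynomial targets. The last two subsections carry out the construction for one neuron and for many neurons.

\subsection{A local criterion for slow convergence}

For an integer $m\ge3$ let $\Phi(\xi,\eta)=\xi^m(1+\eta\log\xi)^2$ for $\xi>0$, and let $\Phi(\xi,\eta)=0$ for $\xi\le0$. This function is $C^2$.

\begin{prop}\label{prop:valley}
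Let $k\in\N$, let $\theta^*\in\R^\fd$ have no degenerate neuron, let $\cM$ be a smooth submanifold through $\theta^*$, and let $\varrho=\dist(\cdot,\cM)$. Let $\cL_\eps$, $\eps>0$, be risk functions as in Setting~\ref{set} which on a fixed neighborhood of $\theta^*$ satisfy
\begin{equation}\label{eq:form}
\cL_\eps-\cL_\eps(\theta^*)=Q+\eps(F+Z),\qquad
F=a_0(\xi_1)_+^{m+5}+\sum_{j=1}^ka_j\Phi(\xi_j,\eta_j).
\end{equation}
Assume the following.
\begin{enumerate}[label=(\alph*)]
\item $Q$ is smooth and $Q\asymp\varrho^2$. The function $Z$ is $C^1$, vanishes on $\cM$, and satisfies $\|\nabla Z\|\le C\varrho$.
\item The $a_j$ are smooth and positive. The functions $\xi_1,\dots,\xi_{k+1},\eta_1,\dots,\eta_k$ are smooth and vanish at $\theta^*$. The forms $\mathrm d\xi_1,\dots,\mathrm d\xi_{k+1}$ are linearly independent on $T_{\theta^*}\cM$.
\item There are $c_1,\dots,c_k>0$ such that $\eta_j=(c_j+o(1))\xi_{j+1}+O(|\xi_1|+\dots+|\xi_j|)$ as $\theta\to\theta^*$ in $\cM$.
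\end{enumerate}
Then there is an open neighborhood $U_0$ of $\theta^*$ such that the following holds for all small $\eps$. The point $\theta^*$ minimizes $\cL_\eps$ on $U_0$, and all GF trajectories from some non-empty open set are $k$-slow, with limits in $U_0\cap\{\cL_\eps=\cL_\eps(\theta^*)\}$.
\end{prop}

\begin{proof}
Let $E=\cL_\eps-\cL_\eps(\theta^*)$. By (a), $|Z|\le C\varrho^2$. So on a fixed neighborhood $U_0$ and for small $\eps$,
\begin{equation}\label{eq:size}
E\asymp\varrho^2+\eps F\ge0 .
\end{equation}
We fix a small $\eps$ and then work in a sufficiently small ball $B\subseteq U_0$ around $\theta^*$. Constants may depend on $\eps$ unless stated otherwise, and $o(1)$ refers to $\theta\to\theta^*$. Put
\[
\Omega=\{\xi_1>0,\ E<\xi_1^{m+4}\},\qquad
\Omega'=\{\xi_1>0,\ E\le\xi_1^{m+4}\},\qquad
r_j=1+\eta_j\log\xi_j .
\]

\emph{Step 1: $\Omega$ accumulates at $\theta^*$.} Extend $\xi_1,\dots,\xi_{k+1}$ to coordinates on $\cM$ centered at $\theta^*$, and set the additional coordinates to zero. For small $\xi_1>0$ and $u\in[\frac12,2]^k$, define recursively $\xi_{j+1}=u_j/(c_j|\log\xi_j|)$. By (c), $r_j=1-u_j+o(1)$ uniformly as $\xi_1\to0$. The map $u\mapsto(u_j+r_j)_j$ therefore sends $[\frac12,2]^k$ into itself and has a fixed point by Brouwer's theorem. At the corresponding point of $\cM$ all $r_j$ vanish, so $E=\eps a_0\xi_1^{m+5}<\xi_1^{m+4}$.

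\emph{Step 2: the shape of $\Omega'$.} On $\Omega'$, \eqref{eq:size} gives $\varrho\le C\xi_1^2$. We claim that there, for all $j\le k$,
\begin{equation}\label{eq:shape}
|r_j|\le C\xi_1^2,\qquad\xi_{j+1}\asymp\eta_j\asymp1/|\log\xi_j|,\qquad\xi_{j+1}\ge\xi_j .
\end{equation}
Suppose inductively that $\xi_j\ge\dots\ge\xi_1$. Then $\xi_j^mr_j^2\le C\xi_1^{m+4}$ gives the bound on $r_j$, and hence $\eta_j\asymp1/|\log\xi_j|$. Condition (c), applied at the nearest point of $\cM$, gives $\eta_j=(c_j+o(1))\xi_{j+1}+O(\xi_j)$. This proves \eqref{eq:shape}.

\emph{Step 3: the gradient on $\Omega'$.} Put $\kappa_j=2a_j\xi_j^{m-1}\eta_jr_j$. Differentiation and \eqref{eq:shape} give
\[
\nabla\bigl(a_j\Phi(\xi_j,\eta_j)\bigr)
=\kappa_j\Bigl(\nabla\xi_j+O\Bigl(\frac{|r_j|+\xi_j|\log\xi_j|}{\eta_j}\Bigr)\Bigr)
=\kappa_j\bigl(\nabla\xi_j(\theta^*)+o(1)\bigr).
\]
The Hessian of $Q$ at $\theta^*$ has kernel $T_{\theta^*}\cM$. Taylor expansion at the nearest point of $\cM$ shows that $\nabla Q=\nu+o(\varrho)$, where $\nu\perp T_{\theta^*}\cM$ and $\|\nu\|\asymp\varrho$. By (b), the vectors $\nabla\xi_j(\theta^*)$ are linearly independent modulo $(T_{\theta^*}\cM)^\perp$. Hence
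\[
\Bigl\|\nu+\eps\sum_j\kappa_j\nabla\xi_j(\theta^*)\Bigr\|\asymp\varrho+\eps\sum_j|\kappa_j|
\]
with constants independent of $\eps$. Since $\eps$ is small, the right side absorbs $\eps\nabla Z$. With $\Sigma=\varrho+\sum_j|\kappa_j|$ we obtain
\begin{equation}\label{eq:grad}
C^{-1}\Sigma-C\xi_1^{m+4}\le\|\nabla E\|\le C(\Sigma+\xi_1^{m+4})\le C\xi_1^2\qquad\text{on }\Omega'.
\end{equation}
On $\Omega'\setminus\Omega$, \eqref{eq:size} gives $\varrho^2+\sum_j\xi_j^mr_j^2\ge C^{-1}\xi_1^{m+4}$. Also $|\kappa_j|\ge C^{-1}\xi_1^{m/2}(\xi_j^mr_j^2)^{1/2}$, because $\eta_j\ge\xi_j\ge\xi_1$. Thus $\Sigma\ge C^{-1}\xi_1^{m+2}$, and so $\|\nabla E\|\ge C^{-1}\xi_1^{m+2}$ there. Along the GF this yields
\begin{equation}\label{eq:inward}
\tfrac{\mathrm d}{\mathrm dt}(E-\xi_1^{m+4})\le-\|\nabla E\|\bigl(\|\nabla E\|-C\xi_1^{m+3}\bigr)<0\qquad\text{on }\Omega'\setminus\Omega .
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:size} and Proposition~\ref{prop:KL}(ii), every trajectory from a small neighborhood of $\theta^*$ stays in the interior of $B$, has finite length, and satisfies $E(\Theta_t)\le1/t$. Let $U$ be the intersection of such an open neighborhood with $\Omega$. It is non-empty by Step 1.

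Let $\Theta_0\in U$. While $\Theta_t\in\Omega$, \eqref{eq:grad} gives $|\dot\xi_1|\le C\xi_1^2$, so $\xi_1\ge C^{-1}(1+t)^{-1}$ with $C$ depending on $\Theta_0$. A first exit from $\Omega$ would therefore occur at a point of $\Omega'\setminus\Omega$, which \eqref{eq:inward} excludes. Since also $\eps a_0\xi_1^{m+5}\le CE\le C/t$, we get $|\log\xi_1(\Theta_t)|\asymp\log t$. By \eqref{eq:shape},
\begin{equation}\label{eq:slowvar}
\xi_{k+1}(\Theta_t)\asymp1/\log_kt .
\end{equation}
The limit $\vartheta$ satisfies $E(\vartheta)=\xi_{k+1}(\vartheta)=0$. As $\xi_{k+1}$ is Lipschitz, $\Theta$ is $k$-slow.
\end{proof}

\subsection{Parametric integrals with prescribed logarithmic terms}\label{sub:integrals}

From now on let $d=n+3$, $m=5n+1$, and $D=[-2,2]^d$. Let $\B\subseteq\R^d$ be the closed unit ball. We identify $\R^n$ with $\R^n\times\{0\}$ and write $x''$ for the last three coordinates of $x$. For unit vectors $\omega\in\R^d$ and $s\in\R$ put
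\[
Th(\omega,s)=\int_\B(\omega\cdot x-s)_+\,h(x)\dd x .
\]
Given a unit vector $\omega^*\in\R^n$, fix an orthonormal basis $u_1,\dots,u_n$ of $\R^n$ with $\omega^*\cdot u_l>0$ for all $l$. For $V\in\R^n$ and $\omega$ near $\omega^*$ put
\[
X_V(\omega,s)=\frac{\omega\cdot V-s}{\omega\cdot u_1}.
\]

\begin{lemma}\label{lem:corner}
Let $\rho\in(0,1)$ and let $V,V'\in\R^n$ satisfy $\|V\|<1$ and $\omega^*\cdot V=\omega^*\cdot V'=\rho$. Let $\Psi$ be either $\Phi(X_V,X_{V'})$ or $(X_V)_+^{m+5}$. Then there exist a smooth positive function $a(\omega)$ and a continuous piecewise polynomial $h$, even in $x''$ and supported in an arbitrarily small neighborhood of $V$, such that $Th=a\Psi$ for all $(\omega,s)$ near $(\omega^*,\rho)$ with $\omega''=0$.
\end{lemma}

\begin{proof}
Write $x=(V-\sum_ly_lu_l,\,x'')$. We use functions $h$ that vanish outside $\{y\in[0,\infty)^n\}$, and we put $\bar h(y)=\int h\dd x''$. Let $\mathcal V$ be the linear span of the functions $y^\alpha(\log y_1)^j$ with integers $\alpha_1,\dots,\alpha_n\ge2$ and $j\in\{0,1,2\}$.

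We first show that every element of $\mathcal V$ agrees with some $\bar h$ for small $y\in(0,\infty)^n$. Fix a small $\delta>0$, let $\tau_l=(1-|x_l''|/\delta)_+$, and put
\[
\psi_r=\min\{y_1,\tau_1\cdots\tau_r\}\,\tau_{r+1}\cdots\tau_3,\qquad r=0,1,2,3,\quad0\le y_1\le1,
\]
where empty products equal $1$. The integral $\int\psi_r\dd x''$ is a positive multiple of $J_r(y_1)$, where $J_0(t)=t$ and $J_r(t)=\int_{[0,1]^r}\min\{t,\tau_1\cdots\tau_r\}\dd\tau$. A product of $r\ge1$ independent uniform variables has density $(-\log t)^{r-1}/(r-1)!$, and this density equals $-J_r''$. Since $J_r(0)=0$ and $J_r'(0)=1$, we get
\[
J_r(t)=t+t^2P_r(\log t)\quad\text{with a polynomial $P_r$ of degree exactly }r-1 .
\]
So the span of $J_0,\dots,J_3$ contains $t^2(\log t)^j$ for $j=0,1,2$. Multiply the corresponding combination of the $\psi_r$ by $y^\alpha/y_1^2$. Multiply also by a continuous piecewise affine function of $\sum_ly_l$ that equals $1$ on $[0,\delta]$ and $0$ on $[2\delta,\infty)$. The result vanishes on the boundary of the orthant, so its extension by zero is continuous. It is piecewise polynomial, is even in $x''$, has small support, and has the required integral.

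Now let $\omega''=0$, and put $\lambda=\omega\cdot V-s$ and $\nu_l=\omega\cdot u_l>0$. Then $\omega\cdot x-s=\lambda-\sum_l\nu_ly_l$. If $\lambda\le0$, both $Th$ and $\Psi$ vanish. If $\lambda>0$, put $q_l=\lambda/\nu_l$ and $\Pi=q_1\cdots q_n$. The substitution $y_l=q_lt_l$ gives
\[
Th=\lambda\Pi\,(S\bar h)(q),\qquad
(S\bar h)(q)=\int_{[0,\infty)^n}\Bigl(1-\sum_lt_l\Bigr)_+\bar h(q_1t_1,\dots,q_nt_n)\dd t .
\]
The operator $S$ maps $y^\alpha(\log y_1)^j$ to $q^\alpha$ times a polynomial of degree exactly $j$ in $\log q_1$. Hence it is a bijection of $\mathcal V$. Moreover,
\[
X_V=q_1,\qquad X_{V'}=q_1+\sum_l\bigl((V'-V)\cdot u_l\bigr)\,q_1/q_l ,
\]
so $\Pi X_{V'}$ is a polynomial in $q$. Thus $\Pi^4(1+X_{V'}\log q_1)^2$ and $\Pi^4q_1^5$ belong to $\mathcal V$, and either can be obtained as $S\bar h$. It remains to note that $\lambda\Pi^5=a\,q_1^m$ with $a=\nu_1^m(\nu_1\cdots\nu_n)^{-5}$.
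\end{proof}

The unperturbed targets are built from classical identities for the Radon transform. Let $R\phi(\omega,s)$ be the integral of $\phi$ over $\B\cap\{\omega\cdot x=s\}$.

\begin{lemma}\label{lem:radon}
If $\phi\in C^2(\B)$ and its gradient vanish on $\partial\B$, then for every $\ell\in\R^d$,
\[
\int_\B\partial_\ell^2\phi\dd x=0,\qquad T(\partial_\ell^2\phi)=(\ell\cdot\omega)^2R\phi .
\]
For every polynomial $P$ there is a radial polynomial $\phi$ of this kind with
\[
R\phi=(1-s^2)_+^{(d+3)/2}P(s^2).
\]
\end{lemma}

\begin{proof}
The first claim is integration by parts. For the second, scaling shows that $R[(1-\|x\|^2)^j]$ is a positive multiple of $(1-s^2)_+^{j+(d-1)/2}$. Take linear combinations with $j\ge2$.
\end{proof}

For a neuron with $w_i\ne0$ we use the coordinates
\[
\omega_i=w_i/\|w_i\|,\qquad s_i=-b_i/\|w_i\|,\qquad A_i=v_i\|w_i\|,
\]
together with $\|w_i\|$, on which the risk does not depend. We also put $\chi(x)=(\rho^2/4-\|x\|^2)_+$. Since $T\chi=0$ for $s\ge\rho/2$, we can adjust $\int_\B h$ by adding a multiple of $\chi$, without changing $Th$ near $s=\rho$.

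\begin{lemma}\label{lem:perturb}
Let $f_0,h$ be continuous and piecewise polynomial. Assume that $h$ is even in $x''$, that $hp=h\one_\B$, and that $\int_\B h=0$. Let $\cL_\eps$ be the risk for the target $f_0-\eps h$. Where all $w_i\ne0$,
\[
\cL_\eps=\cL_0+\eps P+\mathrm{const}(\eps),\qquad P=2\sum_iA_i\,Th(\omega_i,s_i).
\]
Let $\theta^*$ have all $w_i\neq0$, and let $\cM\ni\theta^*$ be a submanifold of the subspace $\{w_i''=0\text{ for all }i\}$. Let $F$ be $C^2$ near $\theta^*$, invariant under the simultaneous sign change of all $w_i''$, and equal to $P$ on this subspace. Then $Z=P-F$ satisfies condition (a) of Proposition~\ref{prop:valley}.
\end{lemma}

\begin{proof}
The formula follows by expanding the square. Since $P=\cL_1-\cL_0+\mathrm{const}$, Lemma~\ref{lem:reg}(i) shows that $\nabla Z$ is Lipschitz near $\theta^*$. On the subspace, $Z$ and its tangential derivatives vanish by assumption, and its normal derivatives vanish by symmetry. Hence $\|\nabla Z\|\le C\varrho$.
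\end{proof}

\subsection{Slow convergence of a single neuron to a global minimizer}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Here $n\ge3$, $H=1$, and $p=\one_\B$.

\emph{Step 1: a sphere of global minimizers.} Let $\mu(s)$ be the mean of $(\omega\cdot x-s)_+$ over $\B$, and let
\[
W(s)=\int_\B\bigl((\omega\cdot x-s)_+-\mu(s)\bigr)^2\dd x .
\]
On $(-1,1)$ we have $W'=-2\mu\operatorname{vol}(\B\cap\{\omega\cdot x<s\})<0$. Also $W(-1)>0$, and $W\asymp(1-s)^{(d+5)/2}$ as $s\uparrow1$. So $(1-s^2)^{d+3}/W(s)$ tends to $0$ at $\pm1$ and has a positive derivative on $(-1,0]$. It attains its maximum at some $\rho\in(0,1)$. Put
\[
g(s)=(1-s^2)_+^{(d+3)/2}\bigl(1-(s^2-\rho^2)^2\bigr).
\]
Then $\rho$ is the unique maximizer of $g^2/W$, and the second derivative there is negative.

By Lemma~\ref{lem:radon}, choose $\phi$ with $R\phi=g$ and let $f_0=\sum_{l\le n}\partial_{x_l}^2\phi$. Then $\int_\B f_0=0$ and $Tf_0=(1-\|\omega''\|^2)g(s)$. For $|s|<1$ put $\Gamma=Tf_0/\sqrt W$. Expanding the square gives
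\begin{equation}\label{eq:single}
\cL_0=\int_\B f_0^2+\operatorname{vol}(\B)(c+A\mu)^2+(A\sqrt W-\Gamma)^2-\Gamma^2 .
\end{equation}
If $w=0$ or $|s|\ge1$, the realization is affine on $\B$ and thus orthogonal to $f_0$, so $\cL_0\ge\int_\B f_0^2$. In the variables $(\omega,s,A,c)$, the global minimizers of $\cL_0$ therefore form the compact set
\[
\mathcal K=\{\omega''=0,\ s=\rho,\ A=A^*,\ c=-A^*\mu(\rho)\},\qquad A^*=g(\rho)/W(\rho)>0 .
\]
Let $\cM\subseteq\R^\fd$ be the corresponding manifold, and fix $\theta^*\in\cM$ with direction $\omega^*$. By \eqref{eq:single}, $Q=\cL_0-\cL_0(\theta^*)$ is smooth and satisfies $Q\asymp\varrho^2$ near $\theta^*$.

\emph{Step 2: the valley.} Let $e_1,\dots,e_{n-1}$ be a basis of $\R^n\cap(\omega^*)^\perp$. For small $\tau>0$ put
\[
V_j=\rho\omega^*+\tau e_j,\qquad\xi_j=X_{V_j},\qquad\eta_j=\xi_{j+1},\qquad k=n-2=d-5 .
\]
These functions satisfy (b) and (c) of Proposition~\ref{prop:valley}. Let $h_1$ be the sum of the functions that Lemma~\ref{lem:corner} provides for $(\xi_1)_+^{m+5}$ and for $\Phi(\xi_j,\eta_j)$, $j\le k$, corrected by a multiple of $\chi$ to have integral zero. By Lemma~\ref{lem:perturb}, the proposition applies to the targets $f_0-\eps h_1$. In particular, there is an open neighborhood $\mathcal U\subseteq\{A>0,\ s>\rho/2\}$ of $\theta^*$ in the variables $(\omega,s,A,c)$ such that, for all small $\eps$,
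\begin{equation}\label{eq:localpos}
Q+2\eps A\,Th_1\ge0\qquad\text{on }\mathcal U .
\end{equation}

\emph{Step 3: making the minimum global.} Let $h_2(x)=(\rho-\delta-\omega^*\cdot x)_+$. Always $Th_2\ge0$. For $\delta=0$ and $\omega\ne\omega^*$ we have $Th_2(\omega,\rho)>0$, because two distinct caps of $\B$ of equal volume are not nested. By compactness, $Th_2>0$ on $\mathcal K\setminus\mathcal U$ for some small $\delta>0$. For this $\delta$, $Th_2$ vanishes near $(\omega^*,\rho)$.

Choose $M>0$ with $T(h_1+Mh_2)>0$ on $\mathcal K\setminus\mathcal U$. Let $h$ be $h_1+Mh_2$, corrected by a multiple of $\chi$ to have integral zero over $\B$. Let $\cL_\eps$ be the risk for $f_0-\eps h$. Near $\theta^*$ the expression \eqref{eq:form} has not changed, so Proposition~\ref{prop:valley} still applies. By \eqref{eq:localpos}, the inequality $Q\ge0$, and the choice of $M$, there is a fixed neighborhood $\mathcal U'$ of $\mathcal K$ on which $\cL_\eps\ge\cL_\eps(\theta^*)$ for all small $\eps$.

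If $\cL_\eps(\theta)<\cL_\eps(\theta^*)$, the triangle inequality gives
\[
\cL_0(\theta)^{1/2}\le\cL_0(\theta^*)^{1/2}+2\eps\|h\|_{L^2(\B)} .
\]
For small $\eps$, Step 1 and \eqref{eq:single} then force $(\omega,s,A,c)\in\mathcal U'$, which is a contradiction. So $\theta^*$ is a global minimizer, and so are the limits of the $k$-slow trajectories.
\end{proof}

\subsection{Slow convergence for ANNs of arbitrary width}

We let the neurons act on disjoint caps of $\B$. Each odd neuron carries $d-6$ logarithms. Each even neuron links the slowest variable of its predecessor to the fastest variable of its successor.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Here $n\ge4$. We may assume that $H$ is odd. Indeed, an additional neuron with $(w,b)$ near $(0,-1)$ is inactive on $D$, does not move, and does not affect the others.

\emph{Step 1: the geometry.} For $0\le i\le H+1$ let
\[
\omega_i^*=\tfrac1{\sqrt2}\bigl(\cos\tfrac i{H+1},\sin\tfrac i{H+1},1,0,\dots,0\bigr)\in\R^n .
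\]
Any three of these unit vectors are linearly independent. We have $\omega_i^*\cdot\omega_j^*=\alpha_{|i-j|}$ with $1=\alpha_0>\alpha_1>\dots>\alpha_{H+1}>3/4$. Choose $\rho\in(0,1)$ so large that the caps $\B\cap\{\omega_i^*\cdot x\ge\rho\}$ are disjoint. Let $\theta^*$ be given by $w_i=\omega_i^*$, $b_i=-\rho$, $v_i=1$ for $1\le i\le H$, and $c=0$.

Choose $r$ with $r\alpha_2<\rho<r\alpha_1$. For odd $i<H$, the pre-activations at the point $r\omega_{i+1}^*$ are positive for the neurons $i,i+1,i+2$ and negative for all others. Since the caps are disjoint and $r<4/3$, this point lies outside $\B$ and in the interior of $D$. Let $\B_i$ be a small closed ball around it. We choose these balls disjoint from each other and from $\B$, and so that the same signs hold on $\B_i$ for all $\theta$ near $\theta^*$. Let $p$ be the indicator function of $\B\cup\bigcup_i\B_i$.

For odd $i$ let $\pi_i$ be the orthogonal projection onto $\R^n\cap(\omega_i^*)^\perp$. Choose a basis of this space of the form
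\[
\pi_i\omega_{i-1}^*,\ e_{i,1},\dots,e_{i,n-2}\qquad\text{with}\qquad e_{i,n-2}=-\pi_i\omega_{i+1}^* .
\]
For small $\tau>0$ and $\sigma=\rho/(1+\alpha_1)$ put
\[
V_{i,l}=\rho\omega_i^*+\tau e_{i,l},\qquad
\ell_i=\sigma(\omega_{i-1}^*+\omega_i^*)-V_{i,1}=\sigma\pi_i\omega_{i-1}^*-\tau e_{i,1}.
\]
Then $\ell_i,e_{i,1},\dots,e_{i,n-2}$ is again a basis of the same space.

\emph{Step 2: the unperturbed target.} Let $\phi_0=(1-\|x\|^2)^2$, and for odd $i$ let $\phi_i=(\tau^2-\|x-\rho\omega_i^*\|^2)_+^3$. On each $\B_i$ put $f_0=\cN^{\theta^*}$. On $\B$ put
\[
f_0=\Delta\phi+\kappa\chi-\sum_{l>n}\partial_{x_l}^2\phi_0-\sum_{i\text{ odd}}\partial_{\ell_i}^2\phi_i ,
\]
where $\kappa\in\R$ and a radial $\phi$ from Lemma~\ref{lem:radon}, with $R\phi=g(s)$, are still to be chosen. Cutoff functions extend $f_0$ to a continuous piecewise polynomial function on $D$.

Let $m_j(s)=\int_\B(\omega\cdot x-s)_+^j\dd x$. Since the caps are disjoint, near $\theta^*$ the contribution of $\B$ to $\cL_0$ is, up to a constant,
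\begin{multline}\label{eq:wide}
\operatorname{vol}(\B)c^2-2c\int_\B f_0+\sum_i\bigl[2cA_im_1(s_i)+A_i^2m_2(s_i)-2A_ig(s_i)\bigr]\\
+2\sum_iA_i\|\omega_i''\|^2R\phi_0(\omega_i,s_i)+2\sum_{i\text{ odd}}A_i(\ell_i\cdot\omega_i)^2R\phi_i(\omega_i,s_i).
\end{multline}
The Radon transforms in the second line are smooth and positive near $\theta^*$.

Lemma~\ref{lem:radon} allows us to prescribe $g(\rho)$, $g'(\rho)$, and $g''(\rho)$. Take $g(\rho)=m_2(\rho)$ and $2g'(\rho)=m_2'(\rho)$, and choose $\kappa$ with $\int_\B f_0=Hm_1(\rho)$. Then the first line of \eqref{eq:wide} is critical at $c=0$, $A_i=1$, $s_i=\rho$. Its Hessian block in $(c,A_1,\dots,A_H)$ is twice a Gram matrix of linearly independent functions, so it is positive definite. The value $g''(\rho)$ enters the Hessian only by adding $-2g''(\rho)$ to each diagonal entry $\partial_{s_i}^2$. Taking $g''(\rho)$ sufficiently negative makes the whole Hessian of the first line positive definite. Hence \eqref{eq:wide} exceeds its value at $\theta^*$ by a quantity $\asymp\dist(\cdot,\cM_0)^2$, where
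\[
\cM_0=\{c=0;\ \ A_i=1,\ s_i=\rho,\ \omega_i''=0\text{ for all }i;\ \ \ell_i\cdot\omega_i=0\text{ for odd }i\}.
\]

\emph{Step 3: the links.} On $\cM_0$ put $\delta_i=\omega_i-\omega_i^*$, so that $2\omega_i^*\cdot\delta_i=-\|\delta_i\|^2$. For odd $i$ put $\lambda_{i,l}=\omega_i\cdot V_{i,l}-s_i=\delta_i\cdot V_{i,l}$. The functions $\lambda_{i,1},\dots,\lambda_{i,n-2}$ are local coordinates for the directions $\omega_i$ allowed in $\cM_0$. The identity $\ell_i\cdot\delta_i=0$ and the choice of $e_{i,n-2}$ give
\begin{equation}\label{eq:ends}
\lambda_{i,1}=\sigma(\omega_{i-1}^*+\omega_i^*)\cdot\delta_i,\qquad
\lambda_{i,n-2}=-\tau\,\omega_{i+1}^*\cdot\delta_i+O(\|\delta_i\|^2).
\end{equation}

On $\B_i$ the function $\cN^\theta-f_0$ is affine, with coefficients that are smooth in $\theta$. For $\theta\in\cM_0$ it equals $\Lambda_i\cdot x$, where $\Lambda_i=\delta_i+\delta_{i+1}+\delta_{i+2}\in\R^n$. The map $(\Lambda_i)_{i<H\text{ odd}}$ is a submersion on $\cM_0$ at $\theta^*$. Indeed, by \eqref{eq:ends} the forms
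\begin{equation}\label{eq:linlink}
\omega_{i+1}^*\cdot\mathrm d\Lambda_i=\sigma^{-1}\mathrm d\lambda_{i+2,1}-\tau^{-1}\mathrm d\lambda_{i,n-2}
\end{equation}
are linearly independent, and the components of $\mathrm d\Lambda_i$ orthogonal to $\omega_{i+1}^*$ can be prescribed through $\mathrm d\delta_{i+1}$. Therefore
\[
\cM=\{\theta\in\cM_0\colon\Lambda_i=0\text{ for all odd }i<H\}
\]
is a smooth manifold near $\theta^*$, and $Q=\cL_0-\cL_0(\theta^*)$ is smooth with $Q\asymp\dist(\cdot,\cM)^2$.

On $\cM$ the vector $\omega_{i+1}=\omega_{i+1}^*-\delta_i-\delta_{i+2}$ has norm $1$. Expanding this identity gives
\[
(\omega_{i+1}^*+\omega_i^*)\cdot\delta_i+(\omega_{i+1}^*+\omega_{i+2}^*)\cdot\delta_{i+2}=\delta_i\cdot\delta_{i+2}.
\]
Together with \eqref{eq:ends} and $\|\delta_i\|\le C\sum_l|\lambda_{i,l}|$, this yields
\begin{equation}\label{eq:link}
\sigma^{-1}\lambda_{i+2,1}=\tau^{-1}\lambda_{i,n-2}+o\Bigl(\sum_l|\lambda_{i,l}|\Bigr)\qquad\text{as }\theta\to\theta^*\text{ in }\cM .
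\end{equation}

\emph{Step 4: the valley.} For odd $i$ let $X_{i,l}=X_{V_{i,l}}(\omega_i,s_i)$, defined with $\omega^*=\omega_i^*$. On $\cM_0$ this is $\lambda_{i,l}$ times a smooth positive function. List the $X_{i,l}$ with $l\le n-3$ in lexicographic order as $\xi_1,\dots,\xi_k$, so that
\[
k=(n-3)(H+1)/2=(d-6)\lceil H/2\rceil .
\]
If $\xi_j=X_{i,l}$, put $\eta_j=X_{i,l+1}$. Put $\xi_{k+1}=X_{H,n-2}$.

On $T_{\theta^*}\cM$ the only relations among the $\mathrm d\lambda_{i,l}$ are given by the vanishing of the forms \eqref{eq:linlink}. These determine $\mathrm d\lambda_{i,n-2}$ for $i<H$ and leave the others free. So $\mathrm d\xi_1,\dots,\mathrm d\xi_{k+1}$ are independent, as condition (b) of Proposition~\ref{prop:valley} requires. Condition (c) is trivial when $\eta_j=\xi_{j+1}$. In the remaining case $\eta_j=X_{i,n-2}$ and $\xi_{j+1}=X_{i+2,1}$, and (c) follows from \eqref{eq:link}.

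Let $h$ be the sum of the functions that Lemma~\ref{lem:corner} provides for $(\xi_1)_+^{m+5}$ and for $\Phi(\xi_j,\eta_j)$, $j\le k$, corrected by a multiple of $\chi$ to have integral zero. We choose the supports so small that each summand belonging to neuron $i$ is supported in $\B$, away from the caps of all other neurons. By Lemma~\ref{lem:perturb}, the risks for the targets $f_0-\eps h$ have the form \eqref{eq:form} and satisfy (a). Proposition~\ref{prop:valley} completes the proof.
\end{proof}

\begin{remark}
In items (ii) and (iii) the learned function converges slowly as well. For the neurons that are active on $\B$ we have $A_i>0$, so $\xi_{k+1}$ is a smooth function of $c$ and the vectors $A_i(\omega_i,-s_i)$. The map from these quantities to $\cN^\theta\in L^2(\B)$ is differentiable. Its derivative is injective, because the caps are disjoint and do not cover $\B$. Hence \eqref{eq:slowvar} gives $\|\cN^{\Theta_t}-\cN^\vartheta\|_{L^2(\B)}\ge C^{-1}/\log_kt$ for large $t$.
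\end{remark}

\end{document}
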